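# The Exact Assumption-free Stability of Bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging makes every bounded learning algorithm stable under the deletion of a random training point. In this paper, we determine exactly how stable. For every sample size and every symmetric resampling scheme, we replace the sufficient condition of Soloff, Barber and Willett by a necessary and sufficient one. For the four standard variants of bagging, their constant $1/4$ becomes $1/(2\pi)$, up to an explicit lower-order term. More generally, we show that stability is governed by a Gaussian isoperimetric functional of the single-bag prediction. This functional never exceeds the standard deviation used in earlier work, can be smaller by an arbitrarily large factor, and is finite under a moment of any order above one. It is asymptotically optimal for every prediction distribution with such a moment.

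## 1 Introduction

A prediction is hard to trust if deleting one training point can overturn it. Insensitivity to such deletions, known as algorithmic stability, leads to generalization bounds (Bousquet and Elisseeff, 2002) and to valid jackknife prediction intervals (Barber et al., 2021).

Bagging (Breiman, 1996) averages a base algorithm over resampled data sets. Soloff, Barber and Willett (2024a) proved that it stabilizes every bounded base algorithm on every data set. Their rate is optimal, but a gap remains between their guarantee and their counterexample. Later generalizations (Soloff et al., 2024b; Barber and Samworth, 2026) recover the same bound in the original setting. We ask: *What exactly is the stability that bagging guarantees, and which feature of the base predictions determines it?*

### 1.1 Preview of Main Results

Informally, an algorithm is $(\varepsilon,\delta)$-stable if at most a fraction $\delta$ of the $n$ training points move its prediction by more than $\varepsilon$ when deleted. Let $p$ be the probability that a bag contains a given point, and let $F$ be the distribution of the prediction made from one random bag. Up to a factor $n/(n-1)$, the guarantee of Soloff et al. (2024a) reads

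$$\delta\varepsilon^2\ \ge\ \frac{C}{n}\cdot\frac{p}{1-p},\tag{1}$$

with $C=1/4$ for outputs in $[0,1]$ and $C=\operatorname{Var}(F)$ in general. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 1 (Main result, informal version).** *Consider any of the four standard variants of bagging, with $n\delta p(1-p)$ large. Over all base algorithms with outputs in $[0,1]$, the best constant in (1) is $C=1/(2\pi)$. Over all base algorithms with single-bag distribution $F$, it is*

$$C=\Big(\int_{\mathbb R}\varphi\big(\Phi^{-1}(F(t))\big)\,dt\Big)^2 .$$

The formal statements in Sections 4 and 5 hold at finite sample sizes and make no assumption on the data. They provide:

- the exact boundary of the stability region, for every symmetric resampling scheme;
- an unbounded improvement on the variance bound, for confident or heavy-tailed predictions;
- a matching lower bound for each distribution $F$; and
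- the optimal constant over the whole class of schemes allowed by Soloff et al. (2024a).

## 2 Algorithmic Stability

We use the framework of Soloff et al. (2024a). An algorithm $\mathcal A$ maps a data set $\mathcal D=(Z_1,\dots,Z_n)$ and a seed $\xi\sim\mathrm{Unif}[0,1]$ to a real-valued function $\hat f=\mathcal A(\mathcal D;\xi)$. Let $\hat f^{\setminus i}$ denote the fit with $Z_i$ deleted. We fix $n\ge2$. For lower bounds, we assume that the sample space contains at least $n$ points.

**Definition 2.** An algorithm is $(\varepsilon,\delta)$-stable if every data set of size $n$ and every test point $x$ satisfy

$$\frac1n\sum_{i=1}^n\mathbb P_\xi\big\{|\hat f(x)-\hat f^{\setminus i}(x)|>\varepsilon\big\}\le\delta .$$

For a deterministic algorithm, put $\Delta_i=\hat f(x)-\hat f^{\setminus i}(x)$, and order the absolute values as $|\Delta|_{(1)}\ge\dots\ge|\Delta|_{(n)}$. For $\delta\in[0,1)$, the inequality in Definition 2 is equivalent to

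$$|\Delta|_{(K)}\le\varepsilon,\qquad K=\lfloor n\delta\rfloor+1 .\tag{2}$$

We state our results in terms of $K$. Note that $K>n\delta$.

## 3 Bagging and its Variants

### 3.1 Generic Bagging

A bag $r$ is a finite sequence of indices from $[n]$, drawn from a distribution $\mathcal Q_n$. It selects a data set $\mathcal D_r$. For fixed $\mathcal D$ and $x$, the *single-bag prediction* is

$$W=\mathcal A(\mathcal D_r;\xi)(x),$$

where $r$ and $\xi$ are independent. We write $F$ for its distribution function and assume $\mathbb E|W|<\infty$.

Bagging with $B$ bags averages $B$ independent copies of $W$. Derandomized bagging returns $\hat f_\infty(x)=\mathbb EW$. From now on, $\Delta\in\mathbb R^n$ is the vector of leave-one-out perturbations of derandomized bagging.

### 3.2 The Resampling Distribution

Let $I_i=\mathbf 1\{i\in r\}$, and let $M=\sum_iI_i$ count the distinct indices in the bag.

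**Assumption 3.** The distribution $\mathcal Q_n$ is invariant under relabeling of $[n]$, and $p=\mathbb EI_1\in(0,1)$. At sample size $n-1$, bags are drawn from $\mathcal Q_n$ conditioned on $n\notin r$.

Define

$$q=-\operatorname{Cov}(I_1,I_2),\qquad \kappa^2=\frac p{1-p}+\frac q{(1-p)^2}.$$

Since $\operatorname{Var}(M)=np(1-p)-n(n-1)q$ is nonnegative, $\kappa^2\le\frac n{n-1}\cdot\frac p{1-p}$. Under Assumption 3 and the further condition $q\ge0$, Theorems 8 and 12 of Soloff et al. (2024a) give

$$|\Delta|_{(K)}\le\frac{\kappa}{2\sqrt{n\delta}}\ \text{ for outputs in }[0,1],\qquad |\Delta|_{(K)}\le\frac{\kappa\,\operatorname{sd}(F)}{\sqrt{n\delta}}\ \text{ in general}.\tag{3}$$

They state the second bound for the seed-averaged base algorithm. Averaging over the seed leaves $\Delta$ unchanged, so our bounds can be applied in that way too.

Our explicit guarantee uses one more property of the scheme.

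**Assumption 4.** The count $M$ is distributed as a sum of $n$ independent Bernoulli variables, with arbitrary means $p_1,\dots,p_n\in[0,1]$.

This implies $\operatorname{Var}(M)\le np(1-p)$, that is, $q\ge0$.

**Proposition 5.** *The four schemes in the following table satisfy Assumption 4.*

| Scheme | Bag | $p$ | $\rho$ |
|---|---|---|---|
| Subbagging | $m$ draws without replacement | $m/n$ | 2 |
| Bernoulli subbagging | $\mathrm{Binomial}(n,m/n)$ draws without replacement | $m/n$ | 1 |
| Classical bagging | $m$ draws with replacement | $1-(1-1/n)^m$ | 4 |
| Poissonized bagging | $\mathrm{Poisson}(m)$ draws with replacement | $1-e^{-m/n}$ | 1 |

The constant $\rho$ enters only lower-order terms. For any other scheme satisfying Assumption 4, set $\rho=4$.

## 4 Stability Guarantees for Bagging

We first give a guarantee that adapts to $F$. We then compute the exact stability threshold and show that the leading term of the guarantee is optimal. All proofs are in Appendix A.

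### 4.1 Main Result: A Sharp Guarantee for Average-case Stability

The Gaussian isoperimetric profile and the binary entropy are

$$\mathcal U(u)=\varphi(\Phi^{-1}(u)),\qquad \mathcal H(u)=u\log\frac1u+(1-u)\log\frac1{1-u}.$$

Both are concave, symmetric about $1/2$, and zero at $0$ and $1$. Define

$$\gamma(F)=\int_{\mathbb R}\mathcal U(F(t))\,dt,\qquad \eta(F)=\int_{\mathbb R}\mathcal H(F(t))\,dt .$$

**Theorem 6.** *Let Assumptions 3 and 4 hold. For every real-valued base algorithm, data set, test point and $K\in[n]$,*

$$|\Delta|_{(K)}\le\frac1K\sum_{k=1}^K|\Delta|_{(k)}\le\frac{\kappa\,\gamma(F)}{\sqrt K}+\frac{3\rho\,\eta(F)}{(1-p)K}.\tag{4}$$

*Moreover, $\gamma(F)\le\operatorname{sd}(F)$. If the outputs lie in $[0,1]$, then also*

$$\frac1K\sum_{k=1}^K|\Delta|_{(k)}\le\frac{\kappa}{\sqrt{2\pi K}}+\frac{\rho}{2(1-p)K}.\tag{5}$$

*In particular, for outputs in $[0,1]$, derandomized bagging is $(\varepsilon,\delta)$-stable whenever*

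$$\varepsilon\ge\frac{\kappa}{\sqrt{2\pi n\delta}}+\frac{\rho}{2(1-p)n\delta}.$$

#### 4.1.1 Three Regimes

*Arbitrary bounded predictions.* The bound (5) improves on (3) as soon as $Kp(1-p)\ge25\rho^2$. Theorem 7 below improves on (3) for every $K$.

*Confident predictions.* Suppose the outputs lie in $[0,1]$, and put $u=\hat f_\infty(x)=\int_0^1(1-F(t))\,dt$. Jensen's inequality gives $\gamma(F)\le\mathcal U(u)$ and $\eta(F)\le\mathcal H(u)$. Hence

$$|\Delta|_{(K)}\le\frac{\kappa\,\mathcal U(u)}{\sqrt K}+\frac{3\rho\,\mathcal H(u)}{(1-p)K},$$

which can be evaluated from the bagged prediction alone. As $u\to0$, we have $\mathcal U(u)\sim u\sqrt{2\log(1/u)}$ and $\mathcal H(u)\sim u\log(1/u)$. For a binary classifier, $\operatorname{sd}(F)\sim\sqrt u$, so the improvement on (3) is unbounded.

*Heavy-tailed predictions.* Fix $\alpha>1$ and $\theta\in(1/\alpha,1)$. Both $\mathcal U$ and $\mathcal H$ are at most a constant times $\min(u,1-u)^\theta$. Markov's inequality therefore gives

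$$\gamma(F)+\eta(F)\le C_\alpha(\mathbb E|W|^\alpha)^{1/\alpha}.$$

For fixed $p$, the rate $(n\delta)^{-1/2}$ thus follows from a bound on any moment of order above one. The bounds in (3) require a second moment.

### 4.2 Tightness of the Stability Guarantee

Let $\varepsilon_K^*$ be the supremum of $|\Delta|_{(K)}$ over all base algorithms with outputs in $[0,1]$, all data sets and all test points. For a distribution $F$ with finite mean, let $\varepsilon_K^*(F)$ be the supremum over all real-valued base algorithms, data sets and test points for which $W\sim F$.

For $w\in\mathbb R^n$, put

$$S_w=\sum_{i=1}^nw_i(I_i-p),$$

and let $F_w^{-1}$ be its quantile function. For $a\in\{0,\dots,K\}$, let $\mathcal W_a$ consist of the vectors

$$w=(\underbrace{b,\dots,b}_{a},\ \underbrace{-c,\dots,-c}_{K-a},\ 0,\dots,0),\qquad b,c\ge0,\quad\|w\|_1=1.$$

Each $\mathcal W_a$ is a line segment or a single point.

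**Theorem 7.** *Under Assumption 3 alone, for every $K\in[n]$,*

$$\varepsilon_K^*=\frac1{2(1-p)}\max_{0\le a\le K}\ \min_{w\in\mathcal W_a}\mathbb E|S_w|,\tag{6}$$

$$\varepsilon_K^*(F)=\frac1{1-p}\max_{0\le a\le K}\ \min_{w\in\mathcal W_a}\int_0^1F^{-1}(u)F_w^{-1}(u)\,du.\tag{7}$$

*For $\delta\in[0,1)$, derandomized bagging is $(\varepsilon,\delta)$-stable for every base algorithm with outputs in $[0,1]$ if and only if $\varepsilon\ge\varepsilon^*_{\lfloor n\delta\rfloor+1}$.*

Formula (6) is a maximum of finitely many one-dimensional convex problems, and it does not require $q\ge0$. When $q\ge0$, taking $b=c=1/K$ and bounding $\mathbb E|S_w|$ by the standard deviation gives

$$\varepsilon_K^*\le\frac{\kappa}{2\sqrt K}<\frac{\kappa}{2\sqrt{n\delta}}.$$

So Theorem 7 contains the main theorem of Soloff et al. (2024a).

As an example, take Bernoulli subbagging with $p=1/2$. The signs of the $w_i$ do not affect the law of $S_w$, so by convexity equal weights attain the minimum, and

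$$\varepsilon_K^*=\frac1K\,\mathbb E\Big|\mathrm{Binomial}(K,\tfrac12)-\frac K2\Big|=2^{-K}\binom{K-1}{\lfloor(K-1)/2\rfloor}.$$

At $n=500$ and $\delta=0.01$, the exact threshold is $10/64\approx0.156$, while (3) gives about $0.224$.

The exact formulas lead to lower bounds that match Theorem 6.

**Theorem 8.** *Let Assumptions 3 and 4 hold. For every even $K\in[n]$,*

$$\Big|\varepsilon_K^*-\frac\kappa{\sqrt{2\pi K}}\Big|\le\frac\rho{2(1-p)K},\qquad \varepsilon_K^*(F)\ge\int_{\mathbb R}\Big(\frac{\kappa\,\mathcal U(F(t))}{\sqrt K}-\frac{2\rho}{(1-p)K}\Big)_+dt.\tag{8}$$

*Along any sequence of such schemes with $K<n$ of either parity and $Kp(1-p)\to\infty$,*

$$\varepsilon_K^*\sim\sqrt{\frac1{2\pi K}\cdot\frac p{1-p}},\qquad \varepsilon_K^*(F)\sim\gamma(F)\sqrt{\frac1K\cdot\frac p{1-p}},$$

*for every fixed nondegenerate $F$ with $\eta(F)<\infty$.*

Thus the coefficient $\gamma(F)$ in (4) cannot be lowered for any such $F$.

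## 5 Extensions

### 5.1 General Resampling Distributions

The main theorem of Soloff et al. (2024a) assumes $q\ge0$ in place of Assumption 4. Over this larger class of schemes, the best constant depends on $\delta$. For $G\sim N(0,1)$, define

$$\psi(\theta)=\mathbb E\big|\sqrt\theta+\sqrt{1-\theta}\,G\big|,\qquad\theta\in[0,1].$$

**Theorem 9.** *If Assumption 3 holds and $q\ge0$, then for every $K\in[n]$,*

$$\varepsilon_K^*\le\frac{\psi(K/n)}2\sqrt{\frac n{(n-1)K}\cdot\frac p{1-p}}+\frac5{2(1-p)K}.$$

*Conversely, fix $\delta,p_0\in(0,1)$ and put $K=\lfloor n\delta\rfloor+1$. There are schemes satisfying these hypotheses, with $p\to p_0$ as $n\to\infty$, for which*

$$n\delta\,(\varepsilon_K^*)^2\longrightarrow\frac{\psi(\delta)^2}4\cdot\frac{p_0}{1-p_0}.$$

Under exactly the original hypotheses, the optimal constant in (1) is therefore $\psi(\delta)^2/4$. It increases from $1/(2\pi)\approx0.159$ at $\delta=0$ to about $0.170$ at $\delta=1/2$. It approaches $1/4$ only as $\delta\to1$.

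### 5.2 Alternative Frameworks for the Main Result

The same arguments cover other measures of stability. They also describe the whole set of attainable perturbation vectors.

**Corollary 10.** *Let Assumptions 3 and 4 hold, and let $\Sigma$ be the covariance matrix of $(I_1,\dots,I_n)$.*

*(i) Every real-valued base algorithm satisfies*

$$\frac1n\sum_{i=1}^n\Delta_i^2\le\frac1n\Big(\kappa\,\gamma(F)+\frac{3\rho\,\eta(F)}{1-p}\Big)^2.$$

*(ii) For even $n$ and outputs in $[0,1]$, the supremum of $\frac1n\sum_i|\Delta_i|$ is within $\rho/(2(1-p)n)$ of $\kappa/\sqrt{2\pi n}$.*

*(iii) Fix $x$ and a data set of $n$ distinct points. The set of vectors $\Delta$ attainable with outputs in $[0,1]$ is within $\ell_1$ Hausdorff distance $\rho/(2(1-p))$ of the ellipsoid*

$$\Big\{\frac{\Sigma^{1/2}y}{\sqrt{2\pi}\,(1-p)}:\ \|y\|_2\le1\Big\}.$$

For fixed $p$, this ellipsoid has $\ell_1$ diameter of order $\sqrt n$, while the error in (iii) does not depend on $n$.

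### 5.3 Finitely Many Bags

The argument of Soloff et al. (2024a, Theorem 9) transfers our bounds to finite $B$. For outputs in $[0,1]$, Hoeffding's inequality puts each of $\hat f_B(x)$ and $\hat f_B^{\setminus i}(x)$ within $\sqrt{\log(4/\delta')/(2B)}$ of its mean, except with probability $\delta'/2$. Hence, for every $\delta'\in(0,1)$, bagging with $B$ bags is

$$\Big(\varepsilon^*_{\lfloor n\delta\rfloor+1}+\sqrt{\tfrac2B\log\tfrac4{\delta'}},\ \ \delta+\delta'\Big)\text{-stable}.$$

We do not claim that the additional term is sharp.

## 6 Discussion and Related Work

### 6.1 Prior Work on the Stability of Bagging

Elisseeff et al. (2005) bound the stability of bagging in terms of that of the base algorithm. Soloff et al. (2024a) remove this dependence, and our starting point, the covariance identity (9) below, is theirs. Their counterexample for subbagging shows that the constant in (1) is asymptotically at least $(1-\delta)/(2\pi)$ for $\delta<1/2$. Theorem 6 shows that this example is nearly extremal when $\delta$ is small. Theorem 8 removes the factor $1-\delta$ by using perturbations of both signs.

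Soloff et al. (2024b) treat outputs in Hilbert and Banach spaces. Barber and Samworth (2026) treat general perturbations and ensembles through the norm of a covariance operator. In the present setting, both obtain the mean-square bound

$$\frac1n\sum_i\Delta_i^2\le\frac1{4(n-1)}\cdot\frac p{1-p}.$$

Its constant cannot be lowered in general: for Bernoulli subbagging with $p=1/2$, the prediction $W=I_1$ gives $\frac1n\sum_i\Delta_i^2=1/(4n)$. The constant $1/(2\pi)$ therefore cannot come from applying Markov's inequality to a worst-case mean-square bound.

### 6.2 Level-one Inequalities and Stein's Method

For Bernoulli subbagging with $p=1/2$, the $\Delta_i$ are the first-level Fourier coefficients of a function on the discrete cube. Several features of our results have precedents there.

- Talagrand (1996) proved a level-one inequality of order $u\sqrt{\log(1/u)}$.
- Khot et al. (2007) obtained the factor $2/\pi$ for bounded functions whose first-level coefficients are all small.
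- Matulef et al. (2010) obtained a mean-dependent form involving $\mathcal U$, and Eldan et al. (2022) give a version for more general product measures.

These results concern independent coordinates and bounded functions. Theorem 6 allows dependent inclusion indicators, unbounded predictions and large individual perturbations, and its error term adapts to $F$.

Our proof uses the zero-bias transformation of Goldstein and Reinert (1997), who also treated simple random sampling. The coupling in Lemma 11 adapts the transposition construction of Goldstein (2005). Bounded zero-bias couplings are known to give tail bounds (Goldstein and Işlak, 2014; Austern and Mackey, 2022). Our main new tool is Lemma 12, which bounds truncated means at every probability level with the exact Gaussian leading term.

### 6.3 Conclusion

The $(\varepsilon,\delta)$-stability guaranteed by derandomized bagging has an exact description, and $\gamma(F)$ is its natural scale. Two questions remain open here: the best worst-case mean-square constant for general $p$, and the exact threshold for finitely many bags.

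## Appendix A: Proofs

Under Assumption 3, $\hat f^{\setminus i}_\infty(x)=\mathbb E[W\mid I_i=0]$. Hence $\Delta_i=\mathbb E[W(I_i-p)]/(1-p)$, and

$$\langle w,\Delta\rangle=\frac{\mathbb E[WS_w]}{1-p}\qquad\text{for all }w\in\mathbb R^n.\tag{9}$$

Put $v=p(1-p)+q=(1-p)^2\kappa^2$ and $\sigma_w^2=\operatorname{Var}(S_w)$. Then

$$\operatorname{Cov}(S_w,S_{w'})=v\langle w,w'\rangle-q\Big(\sum_iw_i\Big)\Big(\sum_iw_i'\Big).\tag{10}$$

In particular, $\sigma_w^2\le v\|w\|_2^2$ when $q\ge0$.

Write $W=\int(\mathbf 1\{W>t\}-\mathbf 1\{t<0\})\,dt$. For any centered $S$ with $\mathbb E|WS|<\infty$, Fubini's theorem gives

$$\mathbb E[WS]=\int_{\mathbb R}\mathbb E[S\,\mathbf 1\{W>t\}]\,dt.\tag{11}$$

Throughout, $G$ denotes a standard normal variable.

### A.1 Proof of Proposition 5

The count $M$ is constant for subbagging. It is binomial for Bernoulli subbagging and for Poissonized bagging.

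For classical bagging the claim is known (Vatutin and Mikhailov, 1982), and we include a proof. Expanding over sets of unsampled indices gives

$$P(y):=\mathbb E(1+y)^{n-M}=\sum_{k=0}^n\binom nk\Big(1-\frac kn\Big)^my^k,\qquad y^nP(1/y)=\Big(\frac yn\frac d{dy}\Big)^m(1+y)^n.$$

By Rolle's theorem, the last polynomial has only real roots. So do $P$ and the probability generating function of $n-M$. The latter has nonnegative coefficients and degree at most $n$, so it is a product of $n$ Bernoulli generating functions, some possibly constant. Taking complements gives the claim for $M$. ∎

### A.2 Proof of Theorem 6

Let $S$ be a centered variable with finitely many values and variance $\sigma^2>0$. Its *zero-bias* distribution is the unique law of a variable $S^*$ such that

$$\mathbb E[Sg(S)]=\sigma^2\,\mathbb Eg'(S^*)$$

for all continuously differentiable $g$. It has density

$$h(t)=\sigma^{-2}\,\mathbb E[S\,\mathbf 1\{S>t\}]$$

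(Goldstein and Reinert, 1997). For $c>0$, call such a variable $S$ *$c$-coupled* if $S$ and $S^*$ can be constructed together with $|S-S^*|\le c$.

*Step 1: A bounded coupling.*

**Lemma 11.** *Under Assumptions 3 and 4, if $\sigma_w>0$ then $S_w$ is $\rho\|w\|_\infty$-coupled.*

*Proof.* By scaling, assume $\|w\|_\infty=1$, and write $S=S_w$. Let $\beta_k\sim\mathrm{Bernoulli}(p_k)$ be independent, and let $\pi$ be an independent uniform permutation of $[n]$. The law of an exchangeable binary vector is determined by the law of its sum, so we may take $I_i=\beta_{\pi(i)}$. Since $\sum_kp_k=np$,

$$S=\sum_iw_i(\beta_{\pi(i)}-p_{\pi(i)})+\frac1n\sum_{i<j}(w_i-w_j)(p_{\pi(i)}-p_{\pi(j)}).$$

Put $R_i=S-w_iI_i$ and $R_{ij}=S-w_iI_i-w_jI_j$. Given $\pi(i)=k$, the variable $R_i$ is independent of $\beta_k$. Therefore

$$\mathbb E[(\beta_k-p_k)g(S)\mid\pi(i)=k]=p_k(1-p_k)\,\mathbb E[g(R_i+w_i)-g(R_i)\mid\pi(i)=k].$$

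Next let $E_{ij}^{kl}=\{\pi(i)=k,\ \pi(j)=l\}$. Conditionally on either $E_{ij}^{kl}$ or $E_{ij}^{lk}$, the variable $R_{ij}$ has the same law and is independent of $(I_i,I_j)$. The outcomes $(0,0)$ and $(1,1)$ have the same probabilities under both conditionings. The probabilities of $(1,0)$ differ by $p_k-p_l$. Hence

$$\mathbb E[g(S)\mid E_{ij}^{kl}]-\mathbb E[g(S)\mid E_{ij}^{lk}]=(p_k-p_l)\,\mathbb E[g(R_{ij}+w_i)-g(R_{ij}+w_j)\mid E_{ij}^{kl}].$$

With an independent $\zeta\sim\mathrm{Unif}[0,1]$, the last three displays give

$$\begin{aligned}\mathbb E[Sg(S)]={}&\sum_{i,k}\frac{w_i^2p_k(1-p_k)}n\,\mathbb E[g'(R_i+\zeta w_i)\mid\pi(i)=k]\\&+\sum_{i<j}\sum_{k<l}\frac{(w_i-w_j)^2(p_k-p_l)^2}{n^2(n-1)}\,\mathbb E[g'(R_{ij}+\zeta w_i+(1-\zeta)w_j)\mid E_{ij}^{kl}].\end{aligned}$$

The coefficients are nonnegative, and taking $g(t)=t$ shows that they sum to $\sigma_w^2$. So the law of $S^*$ is a mixture of the displayed conditional laws. It suffices to couple each component to $S$.

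Exchanging the values of $\pi$ at positions $i$ and $\pi^{-1}(k)$ produces a uniform permutation subject to $\pi(i)=k$. A second exchange, moving the value $l$ to position $j$, produces a uniform permutation subject to $E_{ij}^{kl}$. Each component can therefore be realized as $\sum_tw_t(I_t^*-p)$, where $I^*\in[0,1]^n$ differs from $I$ in at most four coordinates. This proves the lemma with $\rho=4$.

For Bernoulli subbagging and Poissonized bagging, all $p_k$ are equal. Only the first sum remains, and the conditioning does not change the law of $R_i$. Taking $S^*=R_i+\zeta w_i$ gives $\rho=1$.

For subbagging, $p_k\in\{0,1\}$. Only terms of the second sum with $p_k\ne p_l$ remain, and in these $R_{ij}$ is computed from a uniform $(m-1)$-subset of $[n]\setminus\{i,j\}$. To obtain such a subset from the bag, discard $i$ and $j$. If necessary, then add or remove one uniformly chosen index $t\notin\{i,j\}$. With $\bar w=\zeta w_i+(1-\zeta)w_j$, the difference $S^*-S$ is one of

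$$\bar w-w_i,\qquad\bar w-w_j,\qquad\bar w-w_t,\qquad w_t-(w_i+w_j-\bar w).$$

Each is a difference of two numbers in $[-1,1]$, which gives $\rho=2$. ∎

*Step 2: A sharp bound on truncated means.*

**Lemma 12.** *If $S$ is $c$-coupled with variance $\sigma^2$, then every event $A$ satisfies*

$$\mathbb E[S\mathbf 1_A]\le\sigma\,\mathcal U(\mathbb P(A))+3c\,\mathcal H(\mathbb P(A)).$$

*Proof.* We derive a differential inequality for the integrated quantile function of $S^*$, and compare that function with an explicit one.

The density $h$ is a step function. It is positive between the extreme values of $S$ and zero outside them. It is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

Let $a(u)$ and $b(u)$ be the $(1-u)$-quantiles of $S$ and $S^*$. The coupling gives $|a-b|\le c$. The function $b$ is continuous and piecewise linear, with $b'(u)=-1/h(b(u))$ outside a finite set. Put $L(u)=\int_0^ua(y)\,dy$. Since $\mathbb E[S\mathbf 1_A]\le L(\mathbb P(A))$, it suffices to bound $L$.

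Fix $u\in(0,1)$ and let $t=b(u)$, so that $u=\mathbb P(S^*>t)$. Then

$$L(u)\le\mathbb E(S-t)_++tu=\sigma^2h(t)+t\big[\mathbb P(S^*>t)-\mathbb P(S>t)\big].$$

If $t\ge0$, the bracket is at most $\mathbb P(t<S^*\le t+c)\le c\,h(t)$. If $t<0$, its negative is at most $\mathbb P(t-c<S^*\le t)\le c\,h(t)$. In both cases,

$$L(u)\le\big(\sigma^2+c|b(u)|\big)\,h(b(u)).\tag{12}$$

Let $\mu=\mathbb ES^*\in[-c,c]$, and define

$$N(u)=\int_0^u(b(y)-\mu)\,dy,\qquad V(u)=u(1-u).$$

The function $N$ is continuously differentiable and vanishes at $0$ and $1$. We have $|b|\le|N'|+c$ and

$$|N(u)-L(u)|=\Big|\int_0^1(\mathbf 1\{y\le u\}-u)\,(b(y)-a(y))\,dy\Big|\le2cV(u).\tag{13}$$

Outside a finite set, $N''=-1/h(b)$. There, (12) and (13) imply

$$-N''\,(N-2cV)\le\sigma^2+c^2+c|N'|.\tag{14}$$

Now put $J=\sigma\,\mathcal U+2c\,\mathcal H$. With $z=\Phi^{-1}(u)$ and $\ell=\log\frac{1-u}u$,

$$\mathcal U'=-z,\qquad\mathcal U''=-1/\mathcal U,\qquad\mathcal H'=\ell,\qquad\mathcal H''=-1/V.$$

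The Gaussian tail bound $|z|\min(u,1-u)\le\varphi(z)$ gives $\mathcal U/V\ge|z|$. Also,

$$\frac{\mathcal H}V=\frac{\log(1/u)}{1-u}+\frac{\log(1/(1-u))}u\ge\max\{2,\ 1+|\ell|\},$$

because both summands are at least $1$ and one of them is at least $|\ell|$. Consequently $J>2cV$ on $(0,1)$, and

$$\begin{aligned}-J''\,(J-2cV)&=\Big(\frac\sigma{\mathcal U}+\frac{2c}V\Big)\big(\sigma\,\mathcal U+2c(\mathcal H-V)\big)\\&\ge\sigma^2+2c\sigma\frac{\mathcal U}V+4c^2\Big(\frac{\mathcal H}V-1\Big)\\&\ge\sigma^2+2c\sigma|z|+2c^2+2c^2|\ell|\\&\ge\sigma^2+2c^2+c|J'|.\end{aligned}\tag{15}$$

Suppose $N-J$ has a positive maximum. It is attained at some $u_0\in(0,1)$, where $N>J>2cV$ and $N'=J'$. By (15),

$$\frac{\sigma^2+c^2+c|N'|}{N-2cV}<-J''$$

at $u_0$, and by continuity in a neighborhood of $u_0$. By (14), $(N-J)''>0$ in this neighborhood, outside a finite set. Since $N-J$ is continuously differentiable, it is strictly convex near $u_0$. This contradicts the choice of $u_0$ as a maximizer.

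Thus $N\le J$. By (13) and $2V\le\mathcal H$, we conclude that $L\le J+2cV\le\sigma\,\mathcal U+3c\,\mathcal H$. ∎

*Step 3: Proof of (4).* Apply Lemmas 11 and 12 to the events $\{W>t\}$ in (11). By (9) and (10),

$$\langle w,\Delta\rangle\le\kappa\,\gamma(F)\,\|w\|_2+\frac{3\rho\,\eta(F)}{1-p}\,\|w\|_\infty.\tag{16}$$

If $\sigma_w=0$, the left side is zero and (16) is trivial. Take $w_i=\operatorname{sign}(\Delta_i)$ on $K$ indices with the largest $|\Delta_i|$, and $w_i=0$ elsewhere. Dividing by $K$ gives (4).

To compare $\gamma(F)$ with $\operatorname{sd}(F)$, assume the latter is finite. The variable $\widetilde W=F^{-1}(\Phi(G))$ has law $F$ and satisfies $\mathbb E[G\,\mathbf 1\{\widetilde W>t\}]=\mathcal U(F(t))$. By (11) and Cauchy–Schwarz, $\gamma(F)=\mathbb E[G\widetilde W]\le\operatorname{sd}(F)$.

*Step 4: Proof of (5).* We claim that

$$\Big|\mathbb E|S_w|-\sqrt{2/\pi}\,\sigma_w\Big|\le\rho\|w\|_\infty.\tag{17}$$

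This is trivial if $\sigma_w=0$, so by scaling assume $\sigma_w=1$. Define

$$R(t)=\int_0^\infty e^{-ty-y^2/2}\,dy,\qquad g(t)=\operatorname{sign}(t)\big(1-\sqrt{2/\pi}\,R(|t|)\big).$$

We have $R(0)=\sqrt{\pi/2}$ and $R'(t)=tR(t)-1$. For $t\ge0$ we also have $0\le R''(t)\le\sqrt{\pi/2}$. So $g$ is continuously differentiable, $g'$ is 1-Lipschitz, and $tg(t)-g'(t)=|t|-\sqrt{2/\pi}$. Hence

$$\mathbb E|S_w|-\sqrt{2/\pi}=\mathbb E[g'(S_w^*)-g'(S_w)],$$

and Lemma 11 gives (17).

If $W\in[0,1]$, then $\mathbb E[WS_w]\le\mathbb E(S_w)_+=\frac12\mathbb E|S_w|$. With $w$ as in Step 3, equations (9), (10) and (17) give (5). The final claim of the theorem follows from (2), since $K>n\delta$. ∎

### A.3 Proof of Theorem 7

We prove both formulas together. Put $\Lambda(w)=\frac12\mathbb E|S_w|$ in the case of (6), and $\Lambda(w)=\int_0^1F^{-1}(u)F_w^{-1}(u)\,du$ in the case of (7).

*Step 1: The support function.* Every admissible $W$ satisfies $\mathbb E[WS_w]\le\Lambda(w)$. In the first case this was shown in Step 4 above. In the second it is the rearrangement inequality.

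Fix $x$ and a data set of $n$ distinct points. A base algorithm can check which of these points occur in its input, so any measurable function of $(I_1,\dots,I_n,\xi)$ can serve as $W$. In the first case, $W=\mathbf 1\{S_w>0\}$ attains $\Lambda(w)$. In the second, define the randomized rank

$$T=F_w(S_w-)+\xi\big(F_w(S_w)-F_w(S_w-)\big).\tag{18}$$

It is uniform on $[0,1]$, and $S_w=F_w^{-1}(T)$ almost surely. So $W=F^{-1}(T)$ has law $F$ and attains $\Lambda(w)$.

Let $\mathcal Z$ be the set of vectors $\Delta$ obtained from admissible algorithms on this data set. It is bounded, since $|\Delta_i|\le\mathbb E|W|/(1-p)$. It is convex, because the seed can be used to choose at random between two admissible algorithms, and the mixture is again admissible. By (9),

$$\sup_{\Delta\in\mathcal Z}\langle w,\Delta\rangle=\frac{\Lambda(w)}{1-p}.\tag{19}$$

*Step 2: Duality.* Let $s$ range over the vectors in $\{-1,0,1\}^n$ with exactly $K$ nonzero entries. Let $P_s$ be the convex hull of $\{s_ie_i:s_i\ne0\}$, where the $e_i$ are the coordinate vectors. Then

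$$|\Delta|_{(K)}=\max_s\min_{i:s_i\ne0}s_i\Delta_i=\max_s\min_{w\in P_s}\langle w,\Delta\rangle .$$

On every data set, Step 1 bounds this by

$$\frac1{1-p}\max_s\min_{w\in P_s}\Lambda(w).$$

For each $s$, apply the minimax theorem to $P_s$ and the closure of $\mathcal Z$. By (19), the supremum of $|\Delta|_{(K)}$ over $\mathcal Z$ equals this bound.

*Step 3: Symmetry.* The function $\Lambda$ is convex by (19), and it is permutation invariant by exchangeability. We may therefore order $s$ so that its $a$ positive entries come first, followed by its $K-a$ negative entries. Averaging $w\in P_s$ within each of these two blocks does not increase $\Lambda$, and it produces an element of $\mathcal W_a\subseteq P_s$. This proves (6) and (7). The last assertion follows from (2). ∎

### A.4 Proof of Theorem 8

We use a result of Goldstein (2007): if $S$ is centered with variance $\sigma^2$, then for any coupling of $S$ and $S^*$, the Wasserstein-1 distance between $S$ and $\sigma G$ is at most $2\,\mathbb E|S-S^*|$. With Lemma 11, it gives

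$$\int_0^1\big|F_w^{-1}(u)-\sigma_w\Phi^{-1}(u)\big|\,du\le2\rho\|w\|_\infty.\tag{20}$$

Let $K$ be even. Let $s$ consist of $K/2$ entries equal to $1$, then $K/2$ entries equal to $-1$, then zeros. Write $|s|$ for its entrywise absolute value. The elements of $\mathcal W_{K/2}$ are

$$w(\theta)=(s+\theta|s|)/K,\qquad|\theta|\le1.$$

By (10), $S_s$ and $S_{|s|}$ are uncorrelated, and $\sigma_s^2=vK$. Thus $\sigma_{w(\theta)}^2\ge v/K$, while $\|w(\theta)\|_\infty\le2/K$.

*Bounded outputs.* The function $\theta\mapsto\mathbb E|S_{w(\theta)}|$ is convex. It is also even, since exchanging the two blocks turns $w(\theta)$ into $-w(-\theta)$. Its minimum is therefore at $\theta=0$. By (6) and (17),

$$\varepsilon_K^*\ge\frac{\mathbb E|S_s|}{2(1-p)K}\ge\frac\kappa{\sqrt{2\pi K}}-\frac\rho{2(1-p)K}.$$

Together with (5), this proves the first part of (8).

*Prescribed distribution.* Fix $w=w(\theta)$, take $T$ as in (18), and put $G=\Phi^{-1}(T)$. The variable $S_w-\sigma_wG$ is centered, and by (20) its mean absolute value is at most $4\rho/K$. Its integral over any event is therefore at least $-2\rho/K$. Hence

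$$\mathbb E[S_w\mathbf 1\{T>F(t)\}]\ge\sqrt{v/K}\ \mathcal U(F(t))-2\rho/K.$$

The left side is also nonnegative, because $S_w$ is a centered nondecreasing function of $T$. By (11) with $W=F^{-1}(T)$, its integral over $t$ equals $\int_0^1F^{-1}(u)F_w^{-1}(u)\,du$. The resulting lower bound holds for every $w\in\mathcal W_{K/2}$, so (7) gives the second part of (8).

*Asymptotics.* If $Kp(1-p)\to\infty$, then $vK\to\infty$ and $\kappa^2\sim p/(1-p)$. For even $K$, (4) and (8) give

$$\int_{\mathbb R}\Big(\mathcal U(F(t))-\frac{2\rho}{\sqrt{vK}}\Big)_+dt\ \le\ \frac{\sqrt K}\kappa\,\varepsilon_K^*(F)\ \le\ \gamma(F)+\frac{3\rho\,\eta(F)}{\sqrt{vK}}.$$

Here $\gamma(F)<\infty$, because $\mathcal U/\mathcal H$ is bounded. Both sides converge to $\gamma(F)$, the left by dominated convergence. The claim for $\varepsilon_K^*$ is immediate from (8).

For odd $K<n$, the upper bounds are unchanged. Both thresholds are nonincreasing in $K$, so the lower bounds at $K+1$ finish the proof. ∎

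### A.5 Proof of Theorem 9

*Step 1: Conditioning on the bag size.* Let $s\in\{-1,0,1\}^n$ have $K$ nonzero entries. Put

$$d=\sum_is_i,\qquad\theta=\frac{d^2}{nK}\le\frac Kn,\qquad D=\frac Mn-p,\qquad\lambda^2=\frac n{n-1}\,p(1-p)K.$$

The condition $q\ge0$ says that $\mathbb ED^2\le p(1-p)/n$.

Given $M$, the indicators are distributed as under subbagging with $M$ points. The variable $S_s-dD=\sum_is_i(I_i-M/n)$ is conditionally centered, with conditional variance

$$\tau_M^2=\frac{M(n-M)}{n(n-1)}\,K(1-\theta).$$

Apply (20) conditionally on $M$, with $\rho=2$; the case $\tau_M=0$ is trivial. For $G$ independent of $M$, this gives

$$\big|\,\mathbb E|S_s|-\mathbb E|dD+\tau_MG|\,\big|\le4.\tag{21}$$

*Step 2: The upper bound.* Let $\tau=\lambda\sqrt{1-\theta}$. Since $(p+D)(1-p-D)\le p(1-p)+|D|$,

$$\tau_M\le\tau+\frac{\tau|D|}{2p(1-p)},\qquad\text{and so}\qquad\mathbb E(\tau_M-\tau)_+\le\frac12\sqrt{\frac K{n-1}}\le1.$$

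For each $t$, the map $y\mapsto\mathbb E|t+yG|$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. With (21), this gives $\mathbb E|S_s|\le\mathbb E|dD+\tau G|+5$.

The map $y\mapsto\mathbb E|\sqrt y+\tau G|$ has derivative $\mathbb P(|\tau G|\le\sqrt y)/(2\sqrt y)$. This is nonnegative and nonincreasing, so the map is nondecreasing and concave. Also, $\mathbb E(dD)^2\le\theta\lambda^2$. By the symmetry of $G$ and Jensen's inequality,

$$\mathbb E|S_s|\le\lambda\,\psi(\theta)+5.$$

The function $\psi$ is nondecreasing. Indeed, with $z=\sqrt{\theta/(1-\theta)}$,

$$\psi'(\theta)=\frac{\mathbb P(|G|\le z)}{2\sqrt\theta}-\frac{\varphi(z)}{\sqrt{1-\theta}}\ge0,$$

because $\mathbb P(|G|\le z)\ge2z\varphi(z)$. Thus $\psi(\theta)\le\psi(K/n)$. Taking $w=s/K$ in each minimum in (6) proves the upper bound.

*Step 3: Sharpness.* Put $m=\lfloor np_0\rfloor$, $p=m/n$ and $j=\lfloor\sqrt{np(1-p)}\rfloor$. For large $n$, let $M$ equal $m+j$ or $m-j$ with equal probability, and draw $M$ indices without replacement. Then $\operatorname{Var}(M)=j^2\le np(1-p)$, so $q\ge0$.

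The set $\mathcal W_K$ is the single point $s/K$, where $s$ has $K$ entries equal to $1$. For this $s$ we have $|dD|=Kj/n\sim\lambda\sqrt\delta$. For both values of $M$, we have $\tau_M\sim\lambda\sqrt{1-\delta}$. By (6) and (21),

$$\varepsilon_K^*\ge\frac{\lambda\,\psi(\delta)\,(1+o(1))}{2(1-p)K}.$$

This matches the upper bound and gives the stated limit. ∎

### A.6 Proof of Corollary 10

For (i), take $w=\Delta$ in (16) and use $\|\Delta\|_\infty\le\|\Delta\|_2$.

For (ii), apply (5) and (8) with $K=n$, noting that $\frac1n\sum_i|\Delta_i|\ge|\Delta|_{(n)}$.

For (iii), the set of attainable vectors is convex, and by (19) its support function is $\mathbb E|S_w|/(2(1-p))$. The ellipsoid has support function $\sigma_w/(\sqrt{2\pi}(1-p))$. The $\ell_1$ Hausdorff distance between bounded convex sets is the supremum, over $\|w\|_\infty\le1$, of the absolute difference of their support functions. The claim now follows from (17). ∎
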